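# Sweep complexity of cyclic block descent for high-dimensional group-penalized regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Cyclic block coordinate descent for group-penalized regression can be stopped without loss of statistical rate once its Karush–Kuhn–Tucker (KKT) error is a small fraction of the penalty level $\lambda$. We determine how many sweeps this takes from a zero start when the $p$ predictors outnumber the $n$ observations. For correlated Gaussian designs, the answer is governed by the observable ratio $\nu=\|y\|_2/(n\lambda)$. Under the usual tuning, this is essentially the signal-to-noise ratio. Suppose that $\nu\ge\log n$, the groups are well conditioned, and the signal does not come early in the cyclic order. Then the number of sweeps has exact order $\nu$ when $p/n$ is a constant above one, whereas it is logarithmic when $p/n$ is a constant below one. For groups of fixed size and $p\gg n$, it has order $\nu$ up to a power of $\log(p/n)$. The results cover lasso, group, sparse-group and fused sparse-group penalties, with exact or approximate block updates. The upper bound requires no continuation, screening or sparsity of the iterates. It rests on a global bound for the gradient drift within a sweep.

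## 1 Introduction

The group lasso (Yuan and Lin, 2006) and its structured variants (Simon et al., 2013) are commonly fitted by cyclic block coordinate descent (BCD). Yu and Jin (2026) compute the block updates to a certified accuracy and combine the certificates into a KKT bound for each sweep. They prove that stopping when this bound reaches a fraction of $\lambda$ preserves the usual statistical rates. They leave open the number of sweeps needed. We answer this question for their algorithm, which starts at zero and keeps $\lambda$ fixed, on Gaussian designs with $p>n$.

General bounds for cyclic methods grow polynomially with the number of blocks or with the largest eigenvalue of the Gram matrix (Beck and Tetruashvili, 2013; Sun and Hong, 2015; Li et al., 2018). That eigenvalue has order $p/n$ even for independent predictors. Sharper linear rates apply after the active set has been identified (Tibshirani, 2017; Klopfenstein et al., 2020), but they do not say when this happens. Cyclic BCD is equivalent to Dykstra's projection algorithm (Tibshirani, 2017), which can stall for arbitrarily long in constructed examples (Bauschke et al., 2020).

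Fast global rates under statistical assumptions are known for other procedures. Agarwal et al. (2012) study gradient methods with a norm constraint, Xiao and Zhang (2013) use continuation in $\lambda$, and Zhao et al. (2018) combine continuation with modified active-set rules. Each device keeps the iterates exactly or approximately sparse, so that restricted eigenvalues apply. Cyclic BCD from zero has no such protection.

We show that its stopping time $T$ satisfies
$$
c\,\nu\ \le\ T\ \le\ C\{\nu\log^5(ep/n)+\log n\},\qquad \nu=\frac{\|y\|_2}{n\lambda},
$$
for well-conditioned groups of fixed size. The lower bound assumes that a fixed fraction of the signal lies beyond the first $Cn$ predictors. Thus dimension costs only logarithmic factors, but the work grows linearly with the strength of the signal.

The main difficulty is the upper bound. A sweep may make a very large number of very small changes, which together move the gradient but barely lower the objective. This is possible only if many groups lie close to the boundary of their KKT conditions. We prove that, for every residual vector, a Gaussian design cannot place many groups near this boundary without placing a comparable number clearly outside it. The triangular structure of a sweep then converts this count into a bound on the gradient drift. The use of Gaussian randomness to exclude near-degeneracy follows the spirit of smoothed analysis (Spielman and Teng, 2004).

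The lower bound has a different source. The first $O(n)$ predictors nearly interpolate the response, whether or not they are relevant. Little objective value then remains to drive the coefficients to the correct groups.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. For a grouped vector $v$, write $v_I$ for its restriction to the groups in $I$, and put $\|v\|_{2,1}=\sum_j\|v_j\|$ and $\|v\|_{(K)}=\max_{|I|\le K}\|v_I\|$. The dual norm $\|v\|_{[K]}$ is the group version of the $K$-support norm (Argyriou et al., 2012). It is the minimum of $\sum_i\|v^i\|$ over decompositions $v=\sum_iv^i$ into vectors with at most $K$ nonzero groups. For a matrix $H$, let $\|H\|_K$ be the maximum of $|u^\top Hv|$ over unit vectors with at most $K$ nonzero groups each. Thus $\|Hv\|_{(K)}\le\|H\|_K\|v\|_{[K]}$.

## 2 Cyclic sweeps and the design

### 2.1 The regression problem and the stopping rule

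Let $y\in\mathbb R^n$ and $X=(X_1,\ldots,X_G)$, where $X_j\in\mathbb R^{n\times m}$ and $p=mG$. The estimator minimizes
$$
\frac{\|y-X\beta\|^2}{2n}+\sum_{j=1}^G\{R_j(\beta_j)+\tau\|\beta_j\|\},\qquad \tau=\lambda\sqrt m, \tag{1}
$$
where $\lambda>0$ and each $R_j$ is a seminorm. Taking $R_j=0$ gives the group lasso, and the lasso if $m=1$. An $\ell_1$ term and a within-group fusion term give the sparse-group and fused sparse-group penalties.

A sweep updates groups $1,\ldots,G$ in turn, and $\beta^{(t)}$ is the iterate after $t$ sweeps. The update of group $j$ may return any point at which its block objective has a subgradient of norm at most $\varepsilon_j\le\varepsilon_{\rm blk}$. Exact updates have $\varepsilon_{\rm blk}=0$. During sweep $t$, the later updates change the gradient of group $j$ by the drift
$$
s_j=\frac1n\sum_{l>j}X_j^\top X_l\,(\beta_l^{(t)}-\beta_l^{(t-1)}).
$$
Fix $\xi\in(0,1/4]$. Following Yu and Jin (2026), let $T\ge1$ be the first sweep for which
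$$
\max_j(\varepsilon_j+\|s_j\|)\le\xi\tau. \tag{2}
$$
At that point, (1) has a subgradient whose blocks all have norm at most $\xi\tau$.

### 2.2 Standardized blocks and assumptions

Fix $\kappa\ge1$ and $\delta\in(0,1)$. The positive constants $c$ and $C$ depend only on $(\kappa,\delta)$ and may change between occurrences. The constants $c_0,c_1,c_2,c_3$ are of the same kind and are chosen sufficiently small, in that order.

**Assumption 1.** The rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors, and the diagonal blocks of $\Sigma$ satisfy $0\prec\Sigma_j\preceq I_m$. The matrix $\Omega$ with blocks $\Sigma_j^{-1/2}\Sigma_{jl}\Sigma_l^{-1/2}$ satisfies $\Omega\succeq I_p/\kappa$, and its block lower triangle, including the diagonal, has norm at most $\kappa$. Moreover,
$$
p\ge(1+\delta)n,\qquad q:=m+\ell\le c_0n,\qquad\text{where }\ell=\log(ep/n).
$$

The bound $\Sigma_j\preceq I_m$ is a choice of scale. The triangular condition holds if $\max_j\sum_l\|\Omega_{jl}\|\le\kappa$. Independent groups have $\kappa=1$, whatever the correlations within them.

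For the analysis only, set $A_j=n^{-1/2}X_j\Sigma_j^{-1/2}$, $\theta_j=\Sigma_j^{1/2}\beta_j$ and $\bar y=y/\sqrt n$. The objective becomes
$$
F(\theta)=\tfrac12\|\bar y-A\theta\|^2+P(\theta),\qquad P(\theta)=\sum_j\varphi_j(\theta_j),
$$
where $\varphi_j(u)=R_j(\Sigma_j^{-1/2}u)+\tau\|\Sigma_j^{-1/2}u\|$. Let $\chi_j$ be the least number for which
$$
\tau\|u\|\le\varphi_j(u)\le\chi_j\tau\|u\|\qquad(u\in\mathbb R^m), \tag{3}
$$
and put $\chi=\max_j\chi_j$. The lasso with unit variances has $\chi=1$. With an $\ell_1$ weight $\lambda_1$ and a first-difference weight $\lambda_f$, we have $\chi_j\le\{1+(\lambda_1+2\lambda_f)/\lambda\}\|\Sigma_j^{-1/2}\|$.

**Assumption 2.** The response is $y=X\beta^*+\eta$, where $\beta^*$ has active groups $S$, and
$$
|u^\top A_j^\top\eta|/\sqrt n\le\tfrac12\varphi_j(u)\quad\text{for all }j,u,\qquad s_*:=\sum_{j\in S}\chi_j^2\le c_1n/q.
$$

These are the usual score and sparsity conditions. The score condition holds if $\max_j\|X_j^\top\eta\|/n\le\tau/2$. We write $\theta^*$ for the standardized version of $\beta^*$.

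The results are stated in terms of
$$
\nu=\frac{\|\bar y\|}{\lambda\sqrt n},\quad \Gamma=\min\Big(\frac pn,\,q^2\Big),\quad \Lambda=\frac qm,\quad k=\Big\lfloor\frac{c_0n}q\Big\rfloor,\quad \rho=\tau\sqrt k. \tag{4}
$$
Thus $c\lambda^2n/\Lambda\le\rho^2\le\lambda^2n/\Lambda$. Both $\Gamma$ and $\Lambda$ are bounded when $p/n$ is bounded. We always take the block tolerance to satisfy
$$
\bar\varepsilon:=\chi\sqrt G\,\varepsilon_{\rm blk}\le c_3\xi\tau/\Gamma. \tag{5}
$$

"With high probability" means on an event for $X$ of probability at least $1-Ce^{-cn}$. This event never depends on the response, the starting point or the block solver.

## 3 Objective decrease over a full sweep

### 3.1 Gradient drift with dense iterates

Consider one sweep from $\theta$ to $\theta^+=\theta+\Delta$. Let $r_0=\bar y-A\theta$, and let $r_j=r_0-\sum_{l\le j}A_l\Delta_l$ be the residual after $j$ updates. Write $A^\top A=L+U$, where $L$ is block lower triangular and $U$ is strictly block upper triangular.

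Since $\|\Sigma_j^{-1/2}\|\le\chi$, the updates provide vectors $z_j=A_j^\top r_j+g_j\in\partial\varphi_j(\theta_j^+)$ with $\|g\|\le\bar\varepsilon$. Hence
$$
z-A^\top r_0=g-L\Delta,\qquad g+U\Delta\in\partial F(\theta^+),\qquad \|s_j\|\le\|(U\Delta)_j\|. \tag{6}
$$
The middle relation is the sweep identity of Yu and Jin (2026). Expanding $\|r_j+A_j\Delta_j\|^2$ and using $z_j^\top\theta_j^+=\varphi_j(\theta_j^+)$ gives the standard identity
$$
F(\theta)-F(\theta^+)=D-g^\top\Delta,\qquad D=\sum_j\big\{\tfrac12\|A_j\Delta_j\|^2+\varphi_j(\theta_j)-z_j^\top\theta_j\big\}. \tag{7}
$$

Define the *slack* of a score $x\in\mathbb R^m$ for group $j$ by
$$
d_j(x)=\min_{\|u\|=1}\{\varphi_j(u)-x^\top u\}.
$$
This function is $1$-Lipschitz, is at least $\tau-\|x\|$, and is nonnegative exactly on $\partial\varphi_j(0)$. In particular $d_j(z_j)\ge0$, and strict inequality forces $\theta_j^+=0$. With high probability, $\|A_ju\|\ge c\|u\|$ for all $j$ and $u$. It follows that
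$$
D\ge c\|\Delta\|^2+\sum_jd_j(z_j)\|\Delta_j\|. \tag{8}
$$

Conventional analyses keep only the first term in (8) and bound the drift by $\|U\|\|\Delta\|$. This is the source of their dependence on $p/n$. The second term shows that small changes are cheap only for groups with small slack, so we count those groups. Call a residual $r$ *$(K,w)$-regular* if, for every $J\le G$,
$$
\#\{j\le J:d_j(A_j^\top r)\le2w\}\ \le\ 8\,\#\{j\le J:d_j(A_j^\top r)<-w\}+K. \tag{9}
$$

**Lemma 1.** *Suppose that (8) holds and that $r_0$ is $(K,w)$-regular for an integer $K\ge1$ and some $w>0$. Let $\gamma\ge\max(1,\|L\|_K,\|U\|_K)$. If $\gamma\sqrt D+\bar\varepsilon\le cw\sqrt K$ for a sufficiently small $c$, then*
$$
\|U\Delta\|_{(K)}\le C\gamma\sqrt D.
$$

Only sparse matrix norms appear, although $\theta$, $\theta^+$ and $\Delta$ are not assumed sparse. The proof is in Supplementary Section S2.1.

### 3.2 Groups near the KKT boundary

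To verify (9), we compare the Gaussian measure on the two sides of a convex boundary.

**Lemma 2.** *Let $d$ be the slack function of any norm on $\mathbb R^m$, and let $Z\sim\mathcal N(\mu,\sigma^2I_m)$. If $\ell>0$ and $0<w\le\sigma/(12\sqrt{m+\ell})$, then*
$$
\Pr\{d(Z)\le w\}\le2\Pr\{d(Z)<-w\}+e^{-\ell}.
$$

Bounds on Gaussian surface area (Ball, 1993) control the absolute measure of a thin shell. A relative bound is needed here because the probabilities are summed over as many as $p$ groups.

**Proposition 1.** *Under Assumption 1, there are a nonrandom integer $K\ge k$ and a width $w=c\rho/\sqrt K$ such that, with high probability, every $r\in\mathbb R^n$ is $(K,w)$-regular and $\|L\|_K+\|U\|_K\le C\Gamma$.*

The proofs are in Supplementary Sections S1.2 and S1.3. Since the proposition covers every residual, it can be applied in each sweep despite the repeated use of the same design.

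### 3.3 Convergence from an arbitrary starting point

Write $E_t=F(\theta^{(t)})-\min F$.

**Theorem 1.** *Under Assumptions 1 and 2, with high probability, exact cyclic BCD from any starting point satisfies*
$$
E_{t+1}\le
\begin{cases}
E_t-c\rho^2/\Gamma^2,& E_t>c_2\rho^2,\\
(1-c)E_t,& E_t\le c_2\rho^2.
\end{cases}
$$

Far from the solution, every sweep removes at least a fixed amount of objective value. Near the solution, the gap contracts by a factor independent of $n$, $p$ and $m$. No minimum signal strength or strict complementarity is required. Supplementary Section S2.3 proves the theorem together with its version for approximate updates.

## 4 The number of sweeps from a zero start

### 4.1 Upper bounds

From now on $\theta^{(0)}=0$. Since $F(0)=\nu^2\lambda^2n/2$, Theorem 1 alone would give a bound quadratic in $\nu$. The next lemma shows that most of the initial objective disappears almost immediately.

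Divide the groups into consecutive *windows*, each with at least $G_0=\lceil(1+\delta)n/m\rceil$ and fewer than $2G_0$ groups. Number the visits to windows consecutively across sweeps, and put $b=\chi\lambda\sqrt n$.

**Lemma 3.** *Under Assumption 1, there is $\vartheta=\vartheta(\kappa,\delta)\in(0,1)$ such that, with high probability, the following holds for every response. For some integer $0\le i_0\le C\log(2+\nu/\chi)$, which is zero if $\nu\le\chi$:*

1. *The coefficients move by at most $C\vartheta^i\|\bar y\|$ during visit $i\le i_0$.*
2. *After $i\le i_0$ visits, $F\le\vartheta^{2i}\|\bar y\|^2+Cb\|\bar y\|$.*
3. *After $i_0$ visits, $F\le Cb\|\bar y\|$.*

**Theorem 2.** *Under Assumptions 1 and 2, with high probability,*
$$
T\le C\{\Gamma^2\Lambda\,\nu\min(\chi,\nu)+\log(n/\xi)\}, \tag{10}
$$
*and $\|\theta^{(T)}-\theta^*\|^2+\|X(\beta^{(T)}-\beta^*)\|^2/n\le C\tau^2s_*$.*

The error bound is of the kind established by Yu and Jin (2026); the new assertion is (10). It is linear in $\nu$ when $\chi$ is bounded. It is at most quadratic in $\nu$ however large $\chi$ is. In the quadratic bound, within-group conditioning enters only through Assumption 2 and the tolerance (5).

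The same argument controls the objective without any regression model.

**Theorem 3.** *Under Assumption 1, with high probability, exact cyclic BCD satisfies*
$$
E_t\le C\chi^2\Gamma^2\Lambda\,F(0)/t
$$
*for every response and every $t\ge1$.*

For the lasso with unit variances, this reads $E_t\le C\log^5(ep/n)F(0)/t$. The constant does not depend on $\lambda$, so the result includes penalty levels below the noise level. The three proofs are in Supplementary Sections S3.1–S3.3.

### 4.2 Lower bounds

The rapid initial decrease in Lemma 3 also slows all later movement. Write $\theta_{>J}$ for the coefficients of the groups after $J$.

**Theorem 4.** *Under Assumption 1, with high probability, every response satisfies*
$$
\|\theta^{(t)}_{>J}\|\le C\|\bar y\|\big\{e^{-cmJ/n}+\sqrt{\chi t/\nu}\big\}\qquad(J\le G,\ 1\le t\le\nu/\chi). \tag{11}
$$
*Suppose also that Assumption 2 holds and that $\|\theta^*_{>J}\|\ge a\|\bar y\|$, where $a\in(0,1]$ and $mJ\ge Cn\log(2/a)$. Then $\|\theta^{(t)}-\theta^*\|\ge a\|\bar y\|/2$ for all $t\le ca^2\nu/\chi$, and $T\ge ca^2\nu/\chi$.*

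The estimation error itself remains large, so a different stopping rule would not help. The condition on the position of the signal is mild. If the groups are ordered at random, Markov's inequality shows that half of $\|\theta^*\|^2$ lies beyond the first $Cn$ predictors with probability $1-O(n/p)$.

A second argument sums (6) over sweeps. The triangular terms telescope, which gives a lower bound for every fixed ratio $p/n>1$ and gains a logarithmic factor.

**Theorem 5.** *Fix $J\le G$ with $mJ\ge(1+\delta)n$. Under Assumptions 1 and 2, with high probability, if the first $J$ groups are inactive, then*
$$
T\ge c\Big\{1+\frac{\log(emJ/n)}m\Big\}^{1/2}\frac{\|\theta^*\|}{\chi\lambda\sqrt n}.
$$

The proofs are in Supplementary Sections S3.4 and S3.5.

### 4.3 The transition at $p=n$ and the signal-to-noise ratio

**Corollary 1.** *With high probability, the following statements hold.*

1. *Suppose that $p\le(1-\delta)n$ and that the rows of $X$ are distributed as in Assumption 1. Then exact updates give $T\le C\log\{(2+\nu)n/\xi\}$.*
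2. *Suppose that the conditions of Theorem 5 hold, with $p\le n/\delta$, $\chi\le1/\delta$ and $\|\theta^*\|\ge\delta\|\bar y\|$. Then*
$$
c\,\nu\le T\le C\{\nu+\log(n/\xi)\}.
$$

The first part is the familiar strongly convex case and is included for comparison. The stopping experiment of Yu and Jin (2026), in which about two sweeps suffice, has $n\ge2p$ and lies on that side of the transition.

For noise $\eta\sim\mathcal N(0,\sigma^2I_n)$ independent of $X$ and a fixed $\beta^*$, define $\mathrm{SNR}=(\beta^{*\top}\Sigma\beta^*)^{1/2}/\sigma$.

**Corollary 2.** *Consider the lasso with unit variances under Assumption 1, with $p\ge n^{1+\delta}$, $|S|\le c_1n/q$ and $\mathrm{SNR}\ge1$. Take $\xi=1/4$ and $\lambda=8\sigma\sqrt{(\log p)/n}$. If the first half of the predictors is inactive, then, with probability at least $1-2/p-Ce^{-cn}$,*
$$
c\,\mathrm{SNR}\le T\le C(\log p)^{9/2}\,\mathrm{SNR}.
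$$
*The upper bound holds wherever the active predictors are placed.*

Both corollaries are proved in Supplementary Section S3.6.

## 5 Discussion

On Gaussian designs, the cost of cyclic BCD from zero is determined mainly by the size of the response relative to the penalty. The continuation method of Xiao and Zhang (2013) has a cost logarithmic in that ratio. The lower bounds therefore give an exponential separation between the two approaches. They also support the observation of Friedman et al. (2010) that computing a path down to $\lambda$ can be faster than solving at $\lambda$ alone.

For large $\nu$, the upper and lower bounds match up to constants when $p/n$ and $\chi$ are bounded. Elsewhere gaps remain. Theorem 5 shows that some power of $\log(p/n)$ is necessary for the lasso, but we have not identified it. When both $m$ and $p/n$ grow, (10) loses a polynomial factor in the smaller of them, and the optimal dependence on $\chi$ is also open. Finally, Proposition 1 uses Gaussian density comparisons, so discrete designs would require another argument.

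---

# Supplementary material

Section S1 establishes the properties of the Gaussian design. Section S2 analyses a single sweep, and Section S3 counts the sweeps. The last two sections work on the high-probability events of Section S1.

## S1 Proofs for the Gaussian design

### S1.1 Sparse and triangular matrix bounds

We use three standard inequalities, valid for every $x>0$.

- If $Z_1,\ldots,Z_n$ are independent standard Gaussian vectors and $Q$ is a matrix, then $|n^{-1}\sum_iZ_i^\top QZ_i-\operatorname{tr}Q|\le C\|Q\|_F(\sqrt{x/n}+x/n)$ with probability at least $1-2e^{-x}$ (Rudelson and Vershynin, 2013).
- The least singular value of a standard Gaussian $N_1\times N_2$ matrix with $N_1\ge N_2$ is at least $\sqrt{N_1}-\sqrt{N_2}-\sqrt{2x}$ with probability at least $1-e^{-x}$ (Davidson and Szarek, 2001).
- For a sum $N$ of independent indicators, each of the events $N>2\mathbb EN+x$ and $N<\mathbb EN/2-x$ has probability at most $e^{-x}$. This is Chernoff's bound, obtained from Markov's inequality for $e^{\pm N}$.

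Let $H$ be $A^\top A$, $L$ or $U$. Assumption 1 gives $\|\mathbb EH\|\le2\kappa$, and in particular $\|\Omega\|\le2\kappa$. For unit vectors $u$ and $v$,
$$
u^\top Hv=\frac1n\sum_iZ_i^\top\Omega^{1/2}Q\,\Omega^{1/2}Z_i,
$$
where each block of $Q$ is $u_jv_l^\top$ or zero. Thus $\|\Omega^{1/2}Q\Omega^{1/2}\|_F\le2\kappa$.

Fix a set $W$ of groups and $1\le K\le|W|$. Take $1/4$-nets of the unit spheres supported on $K$ groups of $W$. Together they have at most $(e|W|/K)^K9^{mK}$ points. A union bound over pairs of points gives, with probability at least $1-2e^{-x}$,
$$
\|H_{WW}-\mathbb EH_{WW}\|_K\le C\kappa(\sqrt a+a),\qquad a=\frac{K\{m+\log(e|W|/K)\}+x}n, \tag{S1}
$$
where $C$ is absolute.

Apply (S1) to all the groups with $K=2k$ and $x=c_0n$. Since $2k\ge c_0n/q$ and $q/m\le e^\ell$, we have $\log\{eG/(2k)\}\le2\ell+\log(1/c_0)$. Hence $a\le c_0\{5+2\log(1/c_0)\}$, which is small when $c_0$ is small. Applying (S1) also with $K=G$, we obtain, with high probability,
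$$
\begin{gathered}
c\|v\|\le\|Av\|\le C\|v\|\quad\text{if $v$ has at most $2k$ nonzero groups},\\
\|L\|_{2k}+\|U\|_{2k}\le C,\qquad \|A\|\le C\sqrt{p/n}.
\end{gathered} \tag{S2}
$$
In particular, $\|Av\|\le C\|v\|_{[k]}$ and $\|A^\top r\|_{(k)}\le C\|r\|$ for all $v$ and $r$.

Every window $W$ has $(1+\delta)n\le m|W|\le6n$. Moreover, $\sqrt nA_W^\top$ is $\Omega_{WW}^{1/2}$ times a standard Gaussian matrix. The singular-value inequality and (S1) with $K=|W|$ give
$$
\|A_W^\top r\|\ge c\|r\|\quad(r\in\mathbb R^n),\qquad \|L_{WW}\|\le C. \tag{S3}
$$
The failure probability is at most $3e^{-c'n}$, where $c'$ depends only on $\delta$. There are at most $p/n\le e^{c_0n}$ windows. For small $c_0$, (S3) therefore holds for all windows with high probability.

### S1.2 Proof of Lemma 2

Put $f(x)=-d(\mu+\sigma x)/\sigma$ and $h=3w/\sigma$. The function $f$ is a maximum of affine functions with unit gradients. Hence every $x$ has a unit subgradient $u_x$, and $f(x+hu_x)\ge f(x)+h$.

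Let $\pi=\operatorname{prox}_{hf}$. This map is $1$-Lipschitz, moves each point by at most $h$, and satisfies $\pi(x+hu_x)=x$. Set $B=\sqrt m+\sqrt{2\ell}$ and
$$
V=\{x:f(x)\ge-h/3,\ \|x\|\le B\},\qquad V'=\{x:f(x)\ge2h/3,\ \|\pi(x)\|\le B\}.
$$
The preceding properties give $V\subseteq\pi(V')$.

Let $\phi$ be the standard Gaussian density. Since $h\le1/(4\sqrt{m+\ell})$ and $B\le\sqrt{3(m+\ell)}$, every $x\in V'$ satisfies
$$
\phi\{\pi(x)\}/\phi(x)\le e^{hB+h^2/2}\le e^{\sqrt3/4+1/32}<2.
$$
A $1$-Lipschitz map does not increase Lebesgue measure. Applying this fact to the superlevel sets of $\phi\circ\pi$ within $V'$ yields
$$
\int_V\phi\le\int_{V'}\phi\circ\pi\le2\int_{V'}\phi\le2\Pr\{d(Z)<-w\}.
$$
By Gaussian concentration, $\{\|x\|>B\}$ has measure at most $e^{-\ell}$. The event $d(Z)\le w$ corresponds to $f\ge-h/3$, so the lemma follows. ∎

### S1.3 Proof of Proposition 1

Take $K=\min(G,\lceil C_1nq\rceil)$, where $C_1\ge1$ is chosen below. Then $K\ge k$, and $K\{m+\log(eG/K)\}$ is at most both $2p$ and $Cnq^2$. Thus (S1) with $x=n$ gives the bound on $L$ and $U$. Regularity is trivial if $K=G$, so suppose that $K\ge C_1nq$.

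*One direction.* Since $\Omega\succeq I_p/\kappa$, we may write $A=A^\circ+(\kappa n)^{-1/2}Z$, where $Z$ is a standard Gaussian matrix independent of $A^\circ$. Condition on $A^\circ$, and fix a unit vector $u$ and an index $J$. The vectors $A_j^\top u$ are then independent and Gaussian with covariance $I_m/(\kappa n)$.

Put $\omega=1/(36\sqrt{\kappa nq})$. For $\alpha>0$, define
$$
\begin{aligned}
N_+(\alpha)&=\#\{j\le J:d_j(\alpha A_j^\top u)\le3\omega\alpha\},\\
N_-(\alpha)&=\#\{j\le J:d_j(\alpha A_j^\top u)<-3\omega\alpha\}.
\end{aligned}
$$
Lemma 2 and $Ge^{-\ell}\le n$ give $\mathbb EN_+(\alpha)\le2\mathbb EN_-(\alpha)+n$.

*All lengths.* The function $d_j(\alpha x)/\alpha$ is continuous and decreasing in $\alpha$, so both counts are nondecreasing. Their means are continuous, because each level set of $d_j$ lies in the boundary of a convex set and is therefore null.

For each count, divide $(0,\infty)$ into at most $G$ intervals on which its mean increases by at most one. Apply Chernoff's bound at the endpoints, using monotone limits at $0$ and $\infty$. With probability at least $1-2(G+1)e^{-x}$, for all $\alpha$,
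$$
N_+\le2\mathbb EN_++2+x,\qquad \mathbb EN_-\le2N_-+1+2x.
$$
Consequently $N_+\le8N_-+9x+2n+6$.

*All directions.* Take a net of the unit sphere with mesh $c\sqrt{n/(pq)}$. It has at most $e^{Cnq}$ points. If $x$ is a sufficiently large multiple of $nq$, the last inequality holds with high probability for all net points and all $J$.

By (S2), every unit vector $u$ has a net point $u'$ with $\|A^\top(u-u')\|\le\omega\sqrt n$. At most $n$ groups then have $\|A_j^\top(u-u')\|>\omega$. Since each $d_j$ is $1$-Lipschitz, every $r\ne0$ and every $J$ satisfy
$$
\begin{aligned}
&\#\{j\le J:d_j(A_j^\top r)\le2\omega\|r\|\}\\
&\qquad\le8\,\#\{j\le J:d_j(A_j^\top r)<-2\omega\|r\|\}+9x+11n+6.
\end{aligned}
$$
Choose $C_1$ so that $9x+11n+6\le C_1nq$. This proves (9) whenever $\omega\|r\|\ge w$.

*Small residuals.* Let $w=c\rho/\sqrt K$ with $c$ small, so that $w\le\tau/4$. If $\omega\|r\|<w$, then $\|r\|\le36c\sqrt\kappa\rho$, and (S2) gives $\|A^\top r\|_{(k)}<\rho/2$. Thus fewer than $k$ groups have $\|A_j^\top r\|\ge\tau/2$. All other groups have slack greater than $\tau/2\ge2w$, so (9) holds again. ∎

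## S2 Proofs for a single sweep

We use the usual decomposition into batches of decreasing size (Candès et al., 2006). If $v'$ is obtained from $v$ by deleting its $K$ largest groups, then
$$
\|v'\|_{[K]}\le\|v\|_{2,1}/\sqrt K. \tag{S4}
$$
Indeed, each successive batch of $K$ groups has Euclidean norm at most $K^{-1/2}$ times the $\ell_{2,1}$ norm of the preceding batch.

### S2.1 Proof of Lemma 1

Call group $j$ *displaced* if $\|z_j-A_j^\top r_0\|>w$. Let $J$ be the index of the $K$th displaced group, or $J=G$ if fewer than $K$ groups are displaced.

Since $d_j(z_j)\ge0$, every group with $d_j(A_j^\top r_0)<-w$ is displaced. By (9), at most $9K$ groups $j\le J$ have $d_j(A_j^\top r_0)\le2w$. A group with $d_j(z_j)\le w$ is either one of these or is displaced. Therefore
$$
I=\{j\le J:d_j(z_j)\le w\}
$$
has at most $10K$ elements.

Inequality (8) gives $\|\Delta\|\le C\sqrt D$ and $\sum_{j\le J,\,j\notin I}\|\Delta_j\|\le D/w$. Split $\Delta_I$ into ten batches and apply (S4) to the remaining groups. Since $\sqrt D\le w\sqrt K$,
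$$
\|\Delta_{\le J}\|_{[K]}\le(\sqrt{10}+1)\|\Delta\|+\frac D{w\sqrt K}\le C\sqrt D. \tag{S5}
$$

The first $J$ blocks of $L\Delta$ depend only on $\Delta_{\le J}$. If $K$ of the first $J$ groups were displaced, (6) and (S5) would give
$$
w\sqrt K<\|L\Delta_{\le J}\|_{(K)}+\bar\varepsilon\le C\gamma\sqrt D+\bar\varepsilon.
$$
This contradicts the hypothesis when $c$ is small. Hence fewer than $K$ groups are displaced, and $J=G$. Now (S5) gives $\|U\Delta\|_{(K)}\le C\gamma\sqrt D$. ∎

### S2.2 Statistical and optimization error bounds

Let $|I|\le k$, and let $h'$ be the restriction of a vector $h$ to $I$ and the $k$ largest groups outside $I$. By (S4), $\|h-h'\|_{[k]}\le\|h_{I^c}\|_{2,1}/\sqrt k$. By (S2), $c\|h'\|\le\|Ah\|+C\|h-h'\|_{[k]}$. Since $\|h'\|_{[k]}\le\sqrt2\|h'\|$,
$$
\|h\|_{[k]}\le C\big(\|Ah\|+\|h_{I^c}\|_{2,1}/\sqrt k\big). \tag{S6}
$$

Let $\hat\theta$ minimize $F$, and put $\hat r=\bar y-A\hat\theta$. The next lemma uses standard restricted-eigenvalue arguments (Bickel et al., 2009; Agarwal et al., 2012).

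**Lemma S1.** *Under Assumption 2, the following statements hold.*

1. *If $v\in\partial F(\theta)$ and $|v_j^\top u|\le\varphi_j(u)/4$ for all $j$ and $u$, then $\|\theta-\theta^*\|_{[k]}\le C\tau\sqrt{s_*}$.*
2. *Outside a set $\hat S$ of at most $k$ groups, $d_j(A_j^\top\hat r)>\tau/4$.*
3. *If $v\in\partial F(\theta)$ and $E=F(\theta)-\min F$, then $\|A(\theta-\hat\theta)\|^2\le2E$ and $\|v\|_{(k)}\ge c\min(\sqrt E,\rho)$.*

*Proof.* For the first part, put $h=\theta-\theta^*$ and write $v=A^\top Ah-A^\top\eta/\sqrt n+z$ with $z\in\partial P(\theta)$. We have $z^\top h\ge P(\theta)-P(\theta^*)\ge P(h_{S^c})-P(h_S)$. Taking the inner product of $v$ with $h$ therefore gives
$$
\|Ah\|^2+\tfrac14P(h_{S^c})\le\tfrac74P(h_S)\le2\tau\sqrt{s_*}\|h\|.
$$
Also $|S|\le s_*\le2c_1k/c_0\le k$. Writing $x=\|h\|_{[k]}\ge\|h\|$, we obtain from (3) and (S6) that
$$
x\le C\{(\tau\sqrt{s_*}\,x)^{1/2}+\sqrt{s_*/k}\,x\}.
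$$
For small $c_1$, the last term can be absorbed, and $x\le C\tau\sqrt{s_*}$.

For the second part, apply the first to $\hat\theta$ with $v=0$. By (S2), $\|A^\top A(\hat\theta-\theta^*)\|_{(k)}\le C\tau\sqrt{s_*}<\rho/4$ for small $c_1$. Thus fewer than $k$ blocks of $A^\top(\hat r-\eta/\sqrt n)$ have norm at least $\tau/4$. The claim follows because $d_j(A_j^\top\eta/\sqrt n)\ge\tau/2$.

For the third part, put $h=\theta-\hat\theta$. Optimality of $\hat\theta$ and the second part give $\hat\theta_{\hat S^c}=0$ and
$$
E=\tfrac12\|Ah\|^2+\sum_j\{\varphi_j(\theta_j)-\hat r^\top A_j\theta_j\}\ge\tfrac12\|Ah\|^2+\tfrac\tau4\|h_{\hat S^c}\|_{2,1}.
$$
Convexity and (S6) now yield $E\le v^\top h\le C\|v\|_{(k)}(\sqrt E+E/\rho)$, which proves the claim. ∎

### S2.3 Proof of Theorem 1

We allow approximate updates satisfying (5). Let $E$ and $E^+$ be the objective gaps before and after a sweep. By (8), $|g^\top\Delta|\le D/2+C\bar\varepsilon^2$. Hence (7) gives
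$$
D/2-C\bar\varepsilon^2\le E-E^+\le2D+C\bar\varepsilon^2. \tag{S7}
$$
Both (8) and (S7) also hold for part of a sweep, with the sums restricted to the updated groups.

Suppose first that $E\le c_2\rho^2$. Lemma S1 and (S2) give $\|A^\top(r_0-\hat r)\|_{(k)}<\rho/8$ for small $c_2$. Thus at most $2k$ groups have $d_j(A_j^\top r_0)\le\tau/8$, and $r_0$ is $(2k,\tau/16)$-regular. Moreover, $D\le2E+C\bar\varepsilon^2$. For small $c_2$ and $c_3$, Lemma 1 applies with $\gamma=C$ and gives $\|U\Delta\|_{(k)}\le C\sqrt D$.

Since $E^+\le\rho^2$, Lemma S1 applied to the subgradient in (6) gives $E^+\le C(D+\bar\varepsilon^2)$. Together with (S7), this proves
$$
E\le c_2\rho^2\quad\Longrightarrow\quad \max_j\|s_j\|\le C\sqrt D,\qquad E\le C(D+\bar\varepsilon^2). \tag{S8}
$$

Next let $E$ be arbitrary, and suppose that $D$ and $\bar\varepsilon^2$ are both at most $c'\rho^2/\Gamma^2$ for a small $c'$. Proposition 1 and Lemma 1 give
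$$
\|g+U\Delta\|_{(k)}\le\bar\varepsilon+C\Gamma\sqrt D\le C\sqrt{c'}\rho.
$$
Lemma S1 then gives $E^+\le Cc'\rho^2$, and (S7) gives $E\le Cc'\rho^2$. Fix $c'$ so that this is at most $c_2\rho^2$, and take $c_3^2\le c'$. We conclude that
$$
E>c_2\rho^2\quad\Longrightarrow\quad D>c'\rho^2/\Gamma^2. \tag{S9}
$$
For exact updates, $D=E-E^+$. The theorem follows from (S8) and (S9). ∎

## S3 Proofs for the number of sweeps

### S3.1 Proof of Lemma 3

By (3) and (5), every update satisfies
$$
\|A_j^\top r_j\|\le\|z_j\|+\|g_j\|\le2\chi\tau. \tag{S10}
$$
Consider a visit to a window $W$, with residuals $r$ before and $r'$ after it. The vector $v=(A_j^\top r_j)_{j\in W}$ has norm at most $2\chi\lambda\sqrt{6n}\le5b$, and $A_W^\top r=v+L_{WW}\Delta_W$. Hence (S3) gives
$$
c\|r\|\le5b+C\|\Delta_W\|.
$$
Expanding the residual after each update also gives
$$
\|r\|^2-\|r'\|^2=\sum_{j\in W}\|A_j\Delta_j\|^2+2v^\top\Delta_W\ge c\|\Delta_W\|^2-10b\|\Delta_W\|.
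$$

If $\|r\|>C_2b$ for a sufficiently large $C_2\ge1$, these inequalities imply $\|\Delta_W\|\ge c\|r\|$ and $\|r\|^2-\|r'\|^2\ge c\|\Delta_W\|^2$. Thus $\|r'\|\le\vartheta\|r\|$ and $\|\Delta_W\|\le C\|r\|$.

Let $i_0$ be the least number of visits after which the residual has norm at most $C_2b$. Since $\|\bar y\|/b=\nu/\chi$, the bounds on $i_0$ and on the movement follow. Each visit increases $P$ by at most $\chi\tau\sqrt{|W|}\|\Delta_W\|\le Cb\|\Delta_W\|$. Summing the geometric series gives $P\le Cb\|\bar y\|$ after each of the first $i_0$ visits, which proves the second assertion. After $i_0$ visits, the squared residual is at most $\min(\|\bar y\|,C_2b)^2\le C_2b\|\bar y\|$, which proves the third. ∎

### S3.2 Proof of Theorem 2

While $E>c_2\rho^2$, inequalities (S7) and (S9) show that each sweep decreases $E$ by at least $c\rho^2/\Gamma^2$, provided that $c_3$ is small. Since $E_0\le\nu^2\lambda^2n/2$, a gap of at most $c_2\rho^2$ is reached within $1+C\Gamma^2\Lambda\nu^2$ sweeps.

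If $\nu>\chi$, we can instead apply Lemma 3 first. Completing the current sweep after visit $i_0$ raises $F$ by at most $C\bar\varepsilon^2\le Cb\|\bar y\|$. Thus, after at most $C\log(2+\nu/\chi)\le C\nu$ sweeps, the gap is at most $Cb\|\bar y\|=C\chi\nu\lambda^2n$. In either case, a gap of at most $c_2\rho^2$ is reached within $1+C\Gamma^2\Lambda\nu\min(\chi,\nu)$ sweeps.

Now consider a sweep that starts with $E\le c_2\rho^2$ and fails (2). Then $\max_j\|s_j\|>\xi\tau/2$, so (S8) gives $D\ge c\xi^2\tau^2$. For small $c_3$, inequalities (S7) and (S8) imply
$$
E-E^+\ge D/4\ge c\max(E,\xi^2\tau^2).
$$
The gap therefore contracts geometrically, and failure of (2) requires $E\ge c\xi^2\tau^2$. Since $\rho^2/\tau^2=k\le n$, there are at most $C\log(n/\xi)$ such sweeps. This proves (10).

At time $T$, the standardized subgradient $v$ satisfies $|v_j^\top u|\le\xi\tau\|\Sigma_j^{-1/2}u\|\le\varphi_j(u)/4$. Lemma S1 gives
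$$
\|\theta^{(T)}-\theta^*\|_{[k]}\le C\tau\sqrt{s_*}\le C\rho. \tag{S11}
$$
Both error bounds follow from (S11) and (S2). ∎

### S3.3 Proof of Theorem 3

Exact updates do not increase $F$, and every sweep contains at least one visit. For $t\ge i_0$, both $F(\theta^{(t)})$ and $F(\hat\theta)$ are therefore at most $\min(\|\bar y\|^2/2,\,Cb\|\bar y\|)$.

Put $B=Cb\|\bar y\|/\rho$ with $C$ large. Since $b\ge\rho$, inequalities (3) and (S6), with $I$ empty, give $\|\theta^{(t)}-\hat\theta\|_{[k]}\le B$. Also $E_t\le\min(B^2,B\rho)$.

By Proposition 1 and Lemma 1, each subsequent sweep satisfies either $D\ge c\rho^2/\Gamma^2$ or
$$
E_{t+1}\le\|U\Delta\|_{(k)}B\le C\Gamma B\sqrt D.
$$
In both cases $E_t-E_{t+1}\ge cE_{t+1}^2/(\Gamma B)^2$. Suppose that $E_{t+1}>0$, since otherwise there is nothing more to prove. Treating the cases $E_{t+1}\le E_t/2$ and $E_{t+1}>E_t/2$ separately gives
$$
E_{t+1}^{-1}-E_t^{-1}\ge c/(\Gamma B)^2.
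$$
Thus $E_t\le C\Gamma^2B^2/t$ for $t\ge\max(1,2i_0)$. This is the claimed bound because $B^2\le C\chi^2\Lambda F(0)$.

If $1\le t<2i_0$, then $\nu>\chi$ and $t\le C\nu/\chi$, so $b\le C\|\bar y\|/t$. Apply Lemma 3 with $i=\min(t,i_0)\ge t/2$. It gives $E_t\le\vartheta^t\|\bar y\|^2+Cb\|\bar y\|\le CF(0)/t$. ∎

### S3.4 Proof of Theorem 4

A group after $J$ can be updated only in a visit numbered $i>J/(2G_0)\ge mJ/(6n)$. By Lemma 3, the total movement of these groups during the first $i_0$ visits is at most $C\|\bar y\|e^{-cmJ/n}$.

The remaining updates up to time $t$ form at most $t$ sweeps, the first of which may be partial. Denote their increments by $\Delta^i$ and their values of $D$ by $D_i$. Since $F\ge0$, Lemma 3 and (S7) give $\sum_iD_i\le C(b\|\bar y\|+t\bar\varepsilon^2)$. This is at most $Cb\|\bar y\|$, because $\bar\varepsilon\le b$ and $tb\le\|\bar y\|$. By (8) and the Cauchy–Schwarz inequality,
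$$
\sum_i\|\Delta^i\|\le C\sqrt{tb\|\bar y\|}=C\|\bar y\|\sqrt{\chi t/\nu}.
$$
Adding the two contributions proves (11).

Under the additional hypotheses, the right side of (11) is at most $a\|\bar y\|/2$ for $t\le ca^2\nu/\chi$. This proves the lower bound on the error. Finally, (S11) gives $\|\theta^{(T)}-\theta^*\|\le C\|\bar y\|/\nu$. If $1\le T\le ca^2\nu/\chi$, this is at most $Cca^2\|\bar y\|$, which contradicts the lower bound when $c$ is small. ∎

### S3.5 Proof of Theorem 5

Put $W=\{1,\ldots,J\}$, $\ell_J=\log(emJ/n)$ and $k_J=\lfloor n/(m+\ell_J)\rfloor\ge k$. We first show that, with high probability,
$$
\|L_{WW}\|_{k_J}\le C,\qquad \|A_W^\top r\|_{(k_J)}\ge c\|r\|\quad(r\in\mathbb R^n). \tag{S12}
$$
The first bound follows from (S1), since $\log(eJ/k_J)\le2\ell_J+1$. Inequality (S1) also gives $\|A_W\|\le C\sqrt{mJ/n}$. The second bound is a group version of the Gaussian quotient property (see Wojtaszczyk, 2010). To prove it, fix a large constant $C_3$.

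If $\ell_J\le C_3m$, then $cG_0\le k_J\le G_0$. The argument for (S3) applies to the first $G_0$ groups. Retaining the $k_J$ largest of their scores proves the bound.

If $\ell_J>C_3m$, put $\zeta=\tfrac12\sqrt{\ell_J/(\kappa n)}$ and condition on $A^\circ$ as in Section S1.3. For a fixed unit vector $u$, the events $\|A_j^\top u\|\ge2\zeta$ are independent. Each has probability at least $\Pr\{\mathcal N(0,1)\ge\sqrt{\ell_J}\}\ge e^{-3\ell_J/4}$. Their expected number over $j\le J$ is therefore at least $ne^{\ell_J/4-1}/m\ge n\ell_J^2$. By Chernoff's bound, at least $2n$ of them occur, except with probability $e^{-n\ell_J^2/4}$.

Take a union bound over a net of mesh $c\sqrt{n/(mJ)}$, which has at most $e^{Cn\ell_J}$ points. Passing from any unit vector to its nearest net point changes $A_W^\top u$ by at most $\zeta\sqrt n$, and hence changes at most $n$ blocks by more than $\zeta$. Every unit vector thus has at least $n$ scores of norm at least $\zeta$. Since $k_J\le n$ and $\zeta\sqrt{k_J}\ge c$, this proves (S12).

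Now sum the identity $(L\Delta)_j=A_j^\top r_0-A_j^\top r_j$ over the first $T$ sweeps. If $\tilde r$ is the sum of their starting residuals, (S10) gives
$$
L\theta^{(T)}=A^\top\tilde r-v,\qquad \max_j\|v_j\|\le2T\chi\tau. \tag{S13}
$$
Put $h=\theta^{(T)}-\theta^*$ and $M=T\chi\tau\sqrt{k_J}\ge\rho$. By (S11), $\|h\|_{[k_J]}\le\|h\|_{[k]}\le CM$.

Since $\theta_W^*=0$ and $L$ is lower triangular, $(L\theta^{(T)})_W=L_{WW}h_W$. The rows of (S13) in $W$, together with (S12), give $\|\tilde r\|\le CM$. The rows in $S$, together with (S2), then give
$$
\|(L\theta^*)_S\|\le\|A_S^\top\tilde r\|+\|v_S\|+\|Lh\|_{(k)}\le CM.
$$
Finally, $L+L^\top\succeq A^\top A$, so $\theta^{*\top}L\theta^*\ge\|A\theta^*\|^2/2\ge c\|\theta^*\|^2$. Hence $\|\theta^*\|\le CM$. Substituting $\tau^2k_J\le\lambda^2n/(1+\ell_J/m)$ proves the theorem. ∎

### S3.6 Proofs of the corollaries

If $p\le(1-\delta)n$, the singular-value inequality and (S1) give $A^\top A\succeq cI_p$ and $\|U\|\le C$ with high probability. Strong convexity and (6)–(8) then give $E^+\le C\|U\Delta\|^2\le C(E-E^+)$ and $\max_j\|s_j\|^2\le CE$. Since $E_0\le\nu^2\lambda^2n/2$, the first part of Corollary 1 follows. In the second part, $\Gamma$, $\Lambda$ and $\chi$ are bounded, so Theorems 2 and 5 apply directly.

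For Corollary 2, every column has norm at most $2\sqrt n$ with high probability. On that event, a Gaussian tail bound gives $\max_j|X_j^\top\eta|/n\le\lambda/2$ with conditional probability at least $1-2/p$. Thus Assumption 2 holds, with $\chi=1$.

The entries of $y$ are independent $\mathcal N\{0,\sigma^2(1+\mathrm{SNR}^2)\}$ variables. Hence $\nu\le C\,\mathrm{SNR}/\sqrt{\log p}$, except with probability $e^{-cn}$. Since $\Gamma^2\Lambda\le C(\log p)^5$, Theorem 2 gives the upper bound.

For the lower bound, take $J=\lfloor p/2\rfloor$. We may assume that $n$ is large, since otherwise the probability statement is vacuous. Then $J\ge(1+\delta)n$ and $\log(eJ/n)\ge c\log p$. Also $\|\theta^*\|\ge\sigma\,\mathrm{SNR}/\sqrt{2\kappa}$. Theorem 5 gives $T\ge c\,\mathrm{SNR}$. ∎
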